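\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\wbar}{\overline{\bm{w}}}
\newcommand{\wavg}{\bm{w}_{\mathrm{avg}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\eexc}{\epsilon_{\mathrm{exc}}}
\newcommand{\sumt}{\sum_{t=0}^{T-1}}

\title{Stability of Push-Sum Based Decentralized Optimization:\\ A Short Proof without Consensus}
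\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Push (SGP) trains a model over a directed network using column-stochastic weights. Liang, Sun, Cao and Shen recently bounded its uniform stability for convex losses by estimating how far each node strays from the network average. We give a short proof of their theorem that needs no such estimate. We follow the average, over the nodes, of the distance between two coupled runs. Communication cannot increase this quantity. A local step on a common sample cannot increase it either if the step size is at most $2\delta/L$, where $\delta$ is the smallest stationary weight and $L$ is the smoothness constant. The part of a step above this threshold is controlled by the gradient bound. The resulting inequality is stronger than the original: it has explicit constants, allows arbitrary step sizes, and involves neither the spectral gap nor the initialization. Combined with a standard optimization estimate, it gives excess generalization error $\mathcal{O}\big(\frac{1}{\sqrt{mn}}+\frac{\gamma}{\delta(1-\lambda)}+\gamma\big)$ for $m$ nodes with $n$ samples each, mixing rate $\lambda$, and step sizes at most $\gamma$.
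\end{abstract}

\section{Introduction}

In decentralized learning, $m$ nodes holding $n$ samples each fit a common model by exchanging messages with their neighbors. When links are one-way, a node can divide what it sends into shares that sum to one, but it cannot ensure that the shares it receives sum to one. The mixing matrix is then only column-stochastic. Push-Sum \citep{kempe} removes the resulting bias by dividing each local variable by a scalar weight, and Stochastic Gradient Push (SGP) \citep{nedic16,assran} evaluates stochastic gradients at these ratios.

The generalization of SGP was analyzed by \citet{source}. Their main theorem, the Uniform Stability theorem of their Section~4.2, concerns convex, $G$-Lipschitz, $L$-smooth losses and step sizes $\gamma_t\le 2/L$. It states that
\begin{equation}\label{eq:source}
\estab\le
\frac{2CGLC_{w_0}}{\delta}\sumt\gamma_t\lambda^t
+\frac{2CG^2L}{\delta(1-\lambda)}\sumt\gamma_t^2
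+\frac{2G^2}{mn}\sumt\gamma_t .
\end{equation}
Here $\delta$ is the smallest entry of the stationary distribution, $1-\lambda$ is the spectral gap, $C_{w_0}$ is the mean norm of the initial points, and $C$ is an unspecified constant that depends on the mixing matrix. Their proof treats the network average as a perturbed run of SGD. Most of the work goes into a consistency lemma that bounds the perturbation, by splitting the mixing matrix spectrally, unrolling the iteration and estimating three error terms. A double sum of these errors then has to be bounded. Stability, however, only asks that two runs stay close to each other, and not that the nodes within a run agree. Two questions arise: \textbf{(i)} can \eqref{eq:source} be proved without a consensus estimate, and \textbf{(ii)} which of its network parameters does stability need?

We answer both by comparing each node with its own copy in the second run, as \citet{richards} did for doubly stochastic matrices. For Push-Sum this meets an obstacle. A node of weight $u$ in effect takes a gradient step of size $\gamma_t/u$, and this step can expand distances even when $\gamma_t\le2/L$. Multiplying the expansion factors would give a bound exponential in $T$. We instead cut the step at $2u/L$. The first part is non-expansive, and the remainder adds at most
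\[
2G\Big(\gamma_t-\frac{2u}{L}\Big)_+\le\frac{GL\gamma_t^2}{4u}
\]
to the distance, where $x_+=\max\{x,0\}$. Since $u\ge\delta$, the middle term of \eqref{eq:source} already covers this cost.

\medskip\noindent\textbf{Our Contributions}

\begin{table}[t]
\centering\small
\caption{Stability bounds for convex, Lipschitz, smooth losses. Each bound is $\frac{2G^2}{mn}\sum_t\gamma_t$ plus the listed network term.}
\label{tab:compare}
\smallskip
\begin{tabular}{llcc}
\toprule
\textbf{Algorithm} & \textbf{Step size} & \textbf{Network term} & \textbf{Uses consensus}\\
\midrule
SGD \citep{hardt} & $\gamma_t\le2/L$ & $0$ & --\\
D-SGD \citep{richards} & $\gamma\le2/L$ & $0$ & no\\
SGP \citep{source} & $\gamma_t\le2/L$ & first two terms of \eqref{eq:source} & yes\\
\midrule
SGP (Theorem~\ref{thm:stab}) & arbitrary & $\frac{G^2L}{4\delta}\sum_t\gamma_t^2$ & no\\
SGP (Theorem~\ref{thm:stab}) & $\gamma_t\le2\delta/L$ & $0$ & no\\
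\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A short proof.} We prove \eqref{eq:source} in full (Theorem~\ref{thm:stab}). The entire argument is Appendix~\ref{app:lemmas} and Appendix~\ref{app:stab}. Its only outside ingredients are the existence of a positive stationary distribution and the co-coercivity of the gradient of a smooth convex function.
\item \textbf{A stronger bound.} The proof removes from \eqref{eq:source} the initialization term, the factor $1/(1-\lambda)$ and the step-size restriction, and it replaces $C$ by $1/8$. Table~\ref{tab:compare} gives a comparison.
\item \textbf{Excess risk.} To complete the convex case, we reprove the optimization bound of \citet{source} by the usual method (Theorem~\ref{thm:opt}). The sharper stability bound then gives one excess risk estimate that covers both constant and diminishing step sizes (Corollary~\ref{cor:exc}). Their non-convex results are separate statements, which we do not treat.
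\end{itemize}

\section{Related work}

\textbf{Decentralized Learning over Directed Graphs.}
Push-Sum is due to \citet{kempe}. It was combined with subgradient steps by \citet{nedic15}, and with stochastic gradients by \citet{nedic16} and \citet{assran}. These convergence analyses bound the distance to consensus and insert the bound in a descent inequality for the average. Our proof of Theorem~\ref{thm:opt} follows that pattern. Two later observations are closer to our main argument. \citet[Lemma~2]{skew} bound the Push-Sum weights from below in terms of the stationary distribution, and the lower bound in Proposition~\ref{prop:mix}(i) is a weak form of theirs. \citet{choi} read the limiting gradient-push update at node $i$ as a gradient step of size $\gamma/(m\pi_i)$, where $\bm\pi$ is the stationary distribution. They prove contraction in a weighted Euclidean norm, for strongly convex or quadratic costs, when all these rescaled steps are small enough.

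\medskip\noindent
\textbf{Stability and Generalization.}
Uniform stability was introduced by \citet{bousquet}. \citet{hardt} established it for SGD by coupling two runs and using the non-expansiveness of convex gradient steps. For decentralized SGD (D-SGD) with doubly stochastic weights, \citet{sun} argue through a consensus estimate. \citet{source} carry that route over to Push-Sum, and theirs is the only earlier proof of \eqref{eq:source} that we know. The other route, which tracks node-wise distances and avoids consensus, is due to \citet{richards}. \citet{lebars} extended it to a second variant of D-SGD by recognizing a rescaled gradient step, at the price of a smaller range of step sizes. We take our overall plan from these two papers. Paying an additive error when non-expansiveness fails is also a known device, used for nonsmooth and approximately smooth losses \citep{bassily,lei,xiao}. What we add is the cut at the Push-Sum weight (Lemma~\ref{lem:exp}), and the observation that it makes the node-wise argument work for column-stochastic matrices over the whole range of step sizes in \eqref{eq:source}.

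\section{Preliminaries}

We use the setting and notation of \citet{source}. The four subsections describe the learning problem, the network, the algorithm and the error measures.

\subsection{Problem Formulation}

Node $i\in\{1,\dots,m\}$ holds samples $\xi_{i,1},\dots,\xi_{i,n}$ from a distribution $\mathcal D_i$. All $mn$ samples are independent, and together they form the dataset $S$. For a loss $f(\w;\xi)$ with $\w\in\R^d$, the population and empirical risks are
\[
F(\w)=\frac1m\sum_{i=1}^m\E_{\xi\sim\mathcal D_i}f(\w;\xi),
\qquad
F_S(\w)=\frac1{mn}\sum_{i=1}^m\sum_{k=1}^n f(\w;\xi_{i,k}).
\]
Where minimizers are needed, we denote them by $\w^*$ and $\w_S^*$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Communication Topology and Structural Properties}

The network is described by a nonnegative primitive matrix $\bm P\in\R^{m\times m}$ whose columns sum to one. The entry $P_{ij}$ is the share that node $j$ sends to node $i$. The Perron--Frobenius theorem \citep[Chapter~8]{horn} gives a unique vector $\bm\pi$ with positive entries such that $\bm P\bm\pi=\bm\pi$ and $\sum_i\pi_i=1$.

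\begin{definition}[Topological Imbalance]
The imbalance parameter of $\bm P$ is $\delta:=\min_i\pi_i>0$.
\end{definition}

\subsection{Algorithm: Stochastic Gradient Push (SGP)}

Fix step sizes $\gamma_t\ge0$ and initial points $\w_i^{(0)}\in\R^d$, which may differ between nodes. Set $u_i^{(0)}=1$ and $C_{w_0}:=\frac1m\sum_i\|\w_i^{(0)}\|$. In round $t$, node $i$ picks a sample $\xi_i^{(t)}$ from its own data and computes
\begin{align}
\bm z_i^{(t)}&=\w_i^{(t)}/u_i^{(t)},
&\w_i^{(t+\frac12)}&=\w_i^{(t)}-\gamma_t\nabla f(\bm z_i^{(t)};\xi_i^{(t)}),\label{eq:local}\\
u_i^{(t+1)}&=\sum_jP_{ij}u_j^{(t)},
&\w_i^{(t+1)}&=\sum_jP_{ij}\w_j^{(t+\frac12)}.\label{eq:comm}
\end{align}
Each node's sample index is uniform on $\{1,\dots,n\}$, and the indices of a round are drawn independently of the data and of earlier rounds. Different nodes may use independent indices or a shared one. The output is the network average $\wbar^{(T)}$ or its weighted time average $\wavg^{(T)}$, where
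\[
\wbar^{(t)}:=\frac1m\sum_i\w_i^{(t)},\qquad
\wavg^{(T)}:=\frac1{\Gamma_T}\sumt\gamma_t\wbar^{(t)},\qquad
\Gamma_T:=\sumt\gamma_t .
\]
We assume $\Gamma_T>0$ whenever $\wavg^{(T)}$ is used. The following is all that the stability proof needs to know about the network.

\begin{proposition}\label{prop:mix}
\textup{(i)} For all $i$ and $t$, we have $u_i^{(t)}\ge\delta$.
\textup{(ii)} For all $\bm x_1,\dots,\bm x_m\in\R^d$, we have $\sum_i\big\|\sum_jP_{ij}\bm x_j\big\|\le\sum_j\|\bm x_j\|$.
\end{proposition}
\begin{proof}
Each part takes one line, given in Appendix~\ref{app:mix}.
\end{proof}

\subsection{Stability and Generalization Measures}

\begin{definition}[Uniform Stability \citep{bousquet,hardt}]
For a randomized algorithm $\mathcal A$, let $\estab$ be the supremum of
\[
\E_{\mathcal A}\big[f(\mathcal A(S);\xi)-f(\mathcal A(S');\xi)\big]
\]
over all test points $\xi$ and all datasets $S,S'$ that differ in at most one sample.
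\end{definition}

\begin{definition}[Optimization and Excess Generalization Error]
With expectations taken over $S$ and $\mathcal A$,
\[
\eopt:=\E\big[F_S(\mathcal A(S))-F_S(\w_S^*)\big],\qquad
\eexc:=\E\big[F(\mathcal A(S))-F(\w^*)\big].
\]
\end{definition}

The next lemma describes the local update \eqref{eq:local} for every step size and every weight.

\begin{lemma}[Expansion of a Push-Sum Step]\label{lem:exp}
Let $\varphi:\R^d\to\R$ be convex, with $\nabla\varphi$ $L$-Lipschitz and $\|\nabla\varphi\|\le G$. For $u>0$ and $\gamma\ge0$, put $\Phi(\w)=\w-\gamma\nabla\varphi(\w/u)$. Then for all $\w,\w'\in\R^d$,
\[
\|\Phi(\w)-\Phi(\w')\|\le\|\w-\w'\|+2G\Big(\gamma-\frac{2u}{L}\Big)_+ .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:exp}.
\end{proof}

\begin{remark}
The threshold $2u/L$ is exact. For a Huber function equal to $Lx^2/2$ near the origin, $\Phi$ multiplies small inputs by $1-\gamma L/u$, so it expands distances as soon as $\gamma>2u/L$.
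\end{remark}

\section{Theoretical Analysis}

Subsection~\ref{sec:ass} lists the assumptions. Subsection~\ref{sec:convex} states the stability theorem and its consequences, and Subsection~\ref{sec:topology} discusses the role of the network.

\subsection{Basic Assumptions}\label{sec:ass}

\begin{assumption}[$G$-Lipschitz]\label{ass:lip}
For every $\xi$, the function $f(\cdot;\xi)$ is differentiable and $G$-Lipschitz. In particular $\|\nabla f(\cdot;\xi)\|\le G$.
\end{assumption}

\begin{assumption}[$L$-Smooth]\label{ass:smooth}
For every $\xi$, the gradient $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Bounded Space]\label{ass:bdd}
The minimizers $\w^*,\w_S^*$ and the averages $\wbar^{(t)}$, $t<T$, lie in the closed ball of radius $r$ about the origin.
\end{assumption}

These are the assumptions of \citet{source}. As in their work, the third plays no part in the stability theorem.

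\subsection{Results on Convex Case}\label{sec:convex}

\begin{theorem}[Uniform Stability]\label{thm:stab}
Let $f(\cdot;\xi)$ be convex for every $\xi$, and let Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold. For arbitrary step sizes $\gamma_t\ge0$, SGP with output $\wbar^{(T)}$ or $\wavg^{(T)}$ satisfies
\begin{equation}\label{eq:main}
\estab\;\le\;2G^2\sumt\Big(\gamma_t-\frac{2\delta}{L}\Big)_++\frac{2G^2}{mn}\sumt\gamma_t
\;\le\;\frac{G^2L}{4\delta}\sumt\gamma_t^2+\frac{2G^2}{mn}\sumt\gamma_t .
\end{equation}
In particular, \eqref{eq:source} holds for every $C\ge1/8$ and every $\lambda\in[0,1)$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
Couple two runs on neighboring datasets and let $D_t=\frac1m\sum_i\|\w_i^{(t)}-\w_i'^{(t)}\|$. By Lemma~\ref{lem:exp} and the bound $u_i^{(t)}\ge\delta$, local steps on common samples raise $D_t$ by at most $2G(\gamma_t-2\delta/L)_+$. The replaced sample is drawn with probability $1/n$ and then adds at most $2G\gamma_t/m$. Communication adds nothing. Summing over $t$ gives \eqref{eq:main}. Appendix~\ref{app:stab} writes this out.

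\begin{remark}
\textbf{(i) The constant.} \citet{source} obtain $C$ by enlarging a constant $C_H$ that satisfies $\|(\bm P-\bm\pi\bm1^\top)^t\|_\infty\le C_H\lambda^t$ for all $t\ge0$. Taking $t=0$ shows that $C_H\ge1$, so Theorem~\ref{thm:stab} contains their statement.
\textbf{(ii) The schedule.} To bound the double sum, their proof takes the step sizes to be nonincreasing and replaces $\gamma_s$ by $\gamma_t$ for $s<t$. For decreasing steps this goes in the wrong direction, although it can be repaired as in \eqref{eq:conssum} below. No double sum arises in the proof of Theorem~\ref{thm:stab}.
\end{remark}

\begin{corollary}[Uniform Stability on Common Learning Rate]\label{cor:stab}
In the setting of Theorem~\ref{thm:stab}, the constant learning rate $\gamma_t=\gamma$ gives
\[
\estab\le\Big(\frac{G^2L\gamma^2}{4\delta}+\frac{2G^2\gamma}{mn}\Big)T,
\]
and the diminishing learning rate $\gamma_t=v/(t+1)$ gives
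\[
\estab\le\frac{G^2Lv^2}{2\delta}+\frac{2G^2v}{mn}(1+\ln T).
\]
The term containing $\delta$ can be dropped when $\gamma$, respectively $v$, is at most $2\delta/L$.
\end{corollary}
\begin{proof}
The sums are evaluated in Appendix~\ref{app:corstab}.
\end{proof}

Optimization, unlike stability, requires information to cross the network. For the next two results, fix $C\ge1$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:mixing}
\sum_i\big|[\bm P^t]_{ij}-\pi_i\big|\le\tfrac12C\lambda^t\qquad\text{for all $j$ and all $t\ge0$.}
\end{equation}
This is the geometric decay used by \citet{source}, written in a different matrix norm. For $t\ge1$ we have $\bm P^t-\bm\pi\bm1^\top=(\bm P-\bm\pi\bm1^\top)^t$. Hence such a $C$ exists whenever $\lambda$ exceeds the second largest eigenvalue modulus of $\bm P$, and equality is allowed if $\bm P$ is diagonalizable.

\begin{theorem}[Optimization Error \citep{source}]\label{thm:opt}
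Let $f(\cdot;\xi)$ be convex for every $\xi$, and let Assumptions~\ref{ass:lip}--\ref{ass:bdd} hold. The output $\wavg^{(T)}$ satisfies
\[
\eopt\le\frac{\E\|\wbar^{(0)}-\w_S^*\|^2}{2\Gamma_T}
+\frac{2rCLC_{w_0}}{\delta\,\Gamma_T}\sumt\gamma_t\lambda^t
+\Big(\frac{2rCLG}{\delta(1-\lambda)}+\frac{G^2}{2}\Big)\frac1{\Gamma_T}\sumt\gamma_t^2 .
\]
\end{theorem}
\begin{proof}
A self-contained proof is in Appendix~\ref{app:opt}.
\end{proof}

\begin{corollary}[Excess Generalization Error]\label{cor:exc}
In the setting of Theorem~\ref{thm:opt}, suppose that $\gamma_t\le\gamma$ for all $t$ and that $\sum_t\gamma_t=\infty$. Stop at the first $T$ with $\Gamma_T\ge\sqrt{mn}$. Then
\[
\eexc\le\frac{2(G^2+r^2)}{\sqrt{mn}}+\frac{2rCL(C_{w_0}+G)\,\gamma}{\delta(1-\lambda)}+\frac52G^2\gamma .
\]
This covers $\gamma_t=\gamma$, and it covers $\gamma_t=v/(t+1)$ with $\gamma=v$.
\end{corollary}
\begin{proof}
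Appendix~\ref{app:exc} combines the two theorems.
\end{proof}

\begin{remark}
This is the convex rate announced in the abstract of \citet{source}. Their corollary for constant step sizes, which uses a different stopping time, has the additional term $\sqrt{\gamma/(\delta(1-\lambda))}$. That term comes from the middle term of \eqref{eq:source}. It is absent here because the network term in the first bound of \eqref{eq:main} vanishes for small steps.
\end{remark}

\subsection{Discussion on the Impact of Topology}\label{sec:topology}

The proof of Theorem~\ref{thm:stab} sees the network only through Proposition~\ref{prop:mix}. Thus $\delta$ in \eqref{eq:main} may be replaced by any positive lower bound on the weights $u_i^{(t)}$. With that replacement, the theorem also holds for any fixed sequence of nonnegative column-stochastic matrices, whether or not the graphs are connected.

For a single matrix $\bm P$, starting the argument of Appendix~\ref{app:mix} from $\bm1\ge\bm\pi/\max_j\pi_j$ gives the bound $u_i^{(t)}\ge\delta/\max_j\pi_j$ of \citet{skew}. If $\bm P$ is doubly stochastic, this ratio is $1$. The network term then vanishes for all $\gamma_t\le2/L$, in agreement with \citet{richards}. The directed ring in which each node keeps one half and passes on one half is such a case, although its factor $1/(\delta(1-\lambda))$ in \eqref{eq:source} is of order $m^3$. In our bounds, imbalance affects stability only through large steps, and slow mixing affects only optimization.

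\section{Conclusion}

The convex stability theorem for SGP follows from a one-step inequality for the node-wise distance between two runs. Column-stochastic mixing does not increase this distance, and a local step on a common sample increases it only through the part of the step size above $2\delta/L$. This proves the bound of \citet{source} without a consensus estimate and removes its dependence on the spectral gap and the initialization.

We leave two questions open. The first is the sharp order of the network term for steps above the threshold. The second is whether an equally short argument gives good bounds for non-convex losses, where co-coercivity is unavailable.

\begin{thebibliography}{99}\small

\bibitem[Assran et al.(2019)]{assran}
M.~Assran, N.~Loizou, N.~Ballas, and M.~Rabbat. Stochastic gradient push for distributed deep learning. In \emph{ICML}, 2019.

\bibitem[Bassily et al.(2020)]{bassily}
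R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Choi et al.(2024)]{choi}
H.~Choi, W.~Choi, and G.~Kim. Convergence result for the gradient-push algorithm and its application to boost up the Push-DIGing algorithm. arXiv:2407.13564, 2024.

\bibitem[Hardt et al.(2016)]{hardt}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Horn and Johnson(2012)]{horn}
R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2012.

\bibitem[Kempe et al.(2003)]{kempe}
D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{FOCS}, 2003.

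\bibitem[Le Bars et al.(2024)]{lebars}
B.~Le Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. In \emph{ICML}, 2024. arXiv:2306.02939.

\bibitem[Lei and Ying(2020)]{lei}
Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem[L.~Liang et al.(2023)]{skew}
L.~Liang, X.~Huang, R.~Xin, and K.~Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928, 2023.

\bibitem[Y.~Liang et al.(2026)]{source}
Y.~Liang, Y.~Sun, X.~Cao, and L.~Shen. Stability and generalization of Push-Sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.

\bibitem[Nedi\'c and Olshevsky(2015)]{nedic15}
A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. \emph{IEEE Transactions on Automatic Control}, 60(3):601--615, 2015.

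\bibitem[Nedi\'c and Olshevsky(2016)]{nedic16}
A.~Nedi\'c and A.~Olshevsky. Stochastic gradient-push for strongly convex functions on time-varying directed graphs. \emph{IEEE Transactions on Automatic Control}, 61(12):3936--3947, 2016.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Richards and Rebeschini(2020)]{richards}
D.~Richards and P.~Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. \emph{JMLR}, 21:1--44, 2020.

\bibitem[Sun et al.(2021)]{sun}
T.~Sun, D.~Li, and B.~Wang. Stability and generalization of decentralized stochastic gradient descent. In \emph{AAAI}, 2021.

\bibitem[Xiao et al.(2022)]{xiao}
J.~Xiao, Y.~Fan, R.~Sun, J.~Wang, and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. In \emph{NeurIPS}, 2022.

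\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

\section{Notations and Abbreviations}

\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$m,\ n,\ T$ & Numbers of nodes, samples per node, and rounds\\
$G,\ L,\ r$ & Lipschitz constant, smoothness constant, radius\\
$\gamma_t,\ \Gamma_T$ & Step size, and the sum of the first $T$ step sizes\\
$\bm P,\ \bm\pi,\ \delta$ & Mixing matrix, stationary distribution, smallest entry of $\bm\pi$\\
$\w_i^{(t)},\ u_i^{(t)},\ \bm z_i^{(t)}$ & Numerator, weight, and their ratio at node $i$\\
$D_t$ & Mean node-wise distance between two coupled runs\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical Propositions and Lemmas}\label{app:lemmas}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}
\begin{proof}
(i) Entrywise, $\bm1\ge\bm\pi$ and $\bm P\ge0$, so $\bm u^{(t)}=\bm P^t\bm1\ge\bm P^t\bm\pi=\bm\pi$.

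(ii) The left side is at most $\sum_j\big(\sum_iP_{ij}\big)\|\bm x_j\|=\sum_j\|\bm x_j\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
\begin{proof}
A convex function on $\R^d$ with $L$-Lipschitz gradient satisfies the co-coercivity inequality
$\langle\bm x-\bm y,\nabla\varphi(\bm x)-\nabla\varphi(\bm y)\rangle\ge\frac1L\|\nabla\varphi(\bm x)-\nabla\varphi(\bm y)\|^2$ for all $\bm x,\bm y$
\citep[Theorem~2.1.5]{nesterov}. For $\bm a=\w-\w'$ and $\bm h=\nabla\varphi(\w/u)-\nabla\varphi(\w'/u)$, it gives $\langle\bm a,\bm h\rangle\ge\frac uL\|\bm h\|^2$. With $\eta=\min\{\gamma,2u/L\}$ we therefore have
\[
\|\bm a-\eta\bm h\|^2\le\|\bm a\|^2-\eta\Big(\frac{2u}L-\eta\Big)\|\bm h\|^2\le\|\bm a\|^2 .
\]
Since $\|\bm h\|\le2G$,
\[
\|\bm a-\gamma\bm h\|\le\|\bm a-\eta\bm h\|+(\gamma-\eta)\|\bm h\|\le\|\bm a\|+2G\Big(\gamma-\frac{2u}L\Big)_+.\qedhere
\]
\end{proof}

\section{Proof of Theorem and Corollary}

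\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
\begin{proof}
Let $S$ and $S'$ differ in one sample. Run SGP on both with the same sample indices, and mark the second run by primes. The weights $u_i^{(t)}$ do not depend on the data, so the two runs share them. Put
\[
D_t=\frac1m\sum_i\big\|\w_i^{(t)}-\w_i'^{(t)}\big\|,\qquad\text{so that}\qquad D_0=0,\qquad\big\|\wbar^{(t)}-\wbar'^{(t)}\big\|\le D_t .
\]

Consider the local step \eqref{eq:local} in round $t$. At a node that draws the same sample in both runs, the distance grows by at most $2G(\gamma_t-2\delta/L)_+$, by Lemma~\ref{lem:exp} and Proposition~\ref{prop:mix}(i). Only one node can draw different samples. It does so with probability $1/n$, and its distance then grows by at most $2G\gamma_t$, because both gradients have norm at most $G$. By Proposition~\ref{prop:mix}(ii), the communication step \eqref{eq:comm} does not increase the sum of the distances. Hence
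\[
\E D_{t+1}\le\E D_t+2G\Big(\gamma_t-\frac{2\delta}L\Big)_++\frac{2G\gamma_t}{mn}.
\]

Either output is a fixed convex combination of $\wbar^{(0)},\dots,\wbar^{(T)}$, and the loss is $G$-Lipschitz, so $\estab\le G\max_{t\le T}\E D_t$. Summing the recursion gives the first inequality in \eqref{eq:main}. The second follows from $(\gamma-b)_+\le\gamma^2/(4b)$ with $b=2\delta/L$, which holds because $(\gamma-2b)^2\ge0$. Finally, if $C\ge1/8$ and $0\le\lambda<1$, then $\frac14\le\frac{2C}{1-\lambda}$ and the first term of \eqref{eq:source} is nonnegative. So \eqref{eq:main} implies \eqref{eq:source}.
\end{proof}

The proof of the main theorem ends here. The remaining subsections prove the corollaries and the optimization bound.

\subsection{Proof of Corollary~\ref{cor:stab}}\label{app:corstab}
\begin{proof}
Substitute each schedule in \eqref{eq:main}. For the diminishing one, use $\sum_{k=1}^Tk^{-2}\le2$ and $\sum_{k=1}^Tk^{-1}\le1+\ln T$. If every $\gamma_t$ is at most $2\delta/L$, all the positive parts in \eqref{eq:main} are zero.
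\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}
Let $c_t=\frac1m\sum_i\|\bm z_i^{(t)}-\wbar^{(t)}\|$.

\medskip\noindent\textbf{Step 1: Distance to consensus.}
For $\bm X\in\R^{m\times d}$ with rows $\bm x_i$, write $|\bm X|=\frac1m\sum_i\|\bm x_i\|$. Put $\bm\Pi_t=\bm I-\frac1m\bm u^{(t)}\bm1^\top$. The weights are positive and sum to $m$, and $\bm1^\top\bm P=\bm1^\top$. Therefore
\[
\bm1^\top\bm\Pi_t=\bm0,\qquad|\bm\Pi_t\bm X|\le2|\bm X|,\qquad\bm\Pi_{t+1}\bm P=\bm P\bm\Pi_t .
\]
The first two facts and \eqref{eq:mixing} give $|\bm P^k\bm\Pi_s\bm X|=|(\bm P^k-\bm\pi\bm1^\top)\bm\Pi_s\bm X|\le C\lambda^k|\bm X|$. Let $\bm W^{(t)}$ and $\bm Y^{(t)}$ have rows $\w_i^{(t)}$ and $\nabla f(\bm z_i^{(t)};\xi_i^{(t)})$, so that $\bm W^{(t+1)}=\bm P(\bm W^{(t)}-\gamma_t\bm Y^{(t)})$. The third fact gives
\[
\bm\Pi_t\bm W^{(t)}=\bm P^t\bm\Pi_0\bm W^{(0)}-\sum_{s<t}\gamma_s\bm P^{t-s}\bm\Pi_s\bm Y^{(s)} .
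\]
Row $i$ of the left side is $u_i^{(t)}(\bm z_i^{(t)}-\wbar^{(t)})$, and $u_i^{(t)}\ge\delta$. Thus $c_t\le\frac C\delta\big(\lambda^tC_{w_0}+G\sum_{s<t}\lambda^{t-s}\gamma_s\big)$. Multiply by $\gamma_t$, sum over $t$, and use $\gamma_s\gamma_t\le(\gamma_s^2+\gamma_t^2)/2$ to obtain
\begin{equation}\label{eq:conssum}
\sumt\gamma_tc_t\le\frac C\delta\Big(C_{w_0}\sumt\gamma_t\lambda^t+\frac G{1-\lambda}\sumt\gamma_t^2\Big).
\end{equation}

\noindent\textbf{Step 2: Descent of the average.}
Since the columns of $\bm P$ sum to one, $\wbar^{(t+1)}=\wbar^{(t)}-\gamma_t\bm g_t$, where $\bm g_t=\frac1m\sum_i\nabla f(\bm z_i^{(t)};\xi_i^{(t)})$ has norm at most $G$. Condition on $S$ and the earlier rounds. By smoothness, the conditional mean of $\bm g_t$ is within $Lc_t$ of $\nabla F_S(\wbar^{(t)})$. Expanding the square, and using convexity and $\|\wbar^{(t)}-\w_S^*\|\le2r$, we get
\[
\E\|\wbar^{(t+1)}-\w_S^*\|^2\le\E\|\wbar^{(t)}-\w_S^*\|^2-2\gamma_t\E\big[F_S(\wbar^{(t)})-F_S(\w_S^*)\big]+4rL\gamma_t\E c_t+G^2\gamma_t^2 .
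\]
Sum over $t<T$, insert \eqref{eq:conssum}, and divide by $2\Gamma_T$. Jensen's inequality $F_S(\wavg^{(T)})\le\Gamma_T^{-1}\sum_{t<T}\gamma_tF_S(\wbar^{(t)})$ then gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exc}}\label{app:exc}
\begin{proof}
We first recall the standard argument for $\eexc\le\estab+\eopt$ \citep{bousquet,hardt}. Let $S^{i,k}$ be $S$ with $\xi_{i,k}$ replaced by an independent copy. Then $S^{i,k}$ has the law of $S$ and is independent of $\xi_{i,k}$, so
\[
\E\big[F(\mathcal A(S))-F_S(\mathcal A(S))\big]=\frac1{mn}\sum_{i,k}\E\big[f(\mathcal A(S^{i,k});\xi_{i,k})-f(\mathcal A(S);\xi_{i,k})\big]\le\estab .
\]
Together with $\E F_S(\w_S^*)\le\E F_S(\w^*)=F(\w^*)$, this gives $\eexc\le\estab+\eopt$.

\medskip\noindent\textbf{Case 1: $\gamma\le2\delta/L$.}
The choice of $T$ gives $1\le\sqrt{mn}\le\Gamma_T\le\sqrt{mn}+\gamma$. By Theorem~\ref{thm:stab},
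\[
\estab\le\frac{2G^2\Gamma_T}{mn}\le\frac{2G^2}{\sqrt{mn}}+2G^2\gamma .
\]
Since $\sum_{t<T}\gamma_t\lambda^t\le\gamma/(1-\lambda)$ and $\sum_{t<T}\gamma_t^2\le\gamma\Gamma_T$, Theorem~\ref{thm:opt} gives
\[
\eopt\le\frac{2r^2}{\sqrt{mn}}+\frac{2rCL(C_{w_0}+G)\gamma}{\delta(1-\lambda)}+\frac{G^2\gamma}2 .
\]
Adding the two bounds proves the claim.

\medskip\noindent\textbf{Case 2: $\gamma>2\delta/L$.}
Both $\wavg^{(T)}$ and $\w^*$ lie in the ball of radius $r$, and $F$ is $G$-Lipschitz. Hence $\eexc\le2rG\le rLG\gamma/\delta$. As $C\ge1$, this is at most the middle term of the claimed bound.
\end{proof}

\end{document}
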